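# Global extremum seeking without termination: a solvability criterion and the speed limit for analytic maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based global extremum seeking schemes typically either probe the whole input set forever or stop on the strength of prior numerical bounds. This paper determines when neither is necessary. The plants considered settle at a known type of rate with unknown constants, and their steady-state map lies in a given σ-compact class of continuous functions on a box. One periodic sampled-data controller can steer the input of every such plant to the set of global minimisers if and only if no map in the class agrees, near its minimisers, with another that has a lower minimum. The same condition governs practical convergence, and almost sure convergence under Gaussian noise.

Real-analytic maps satisfy the condition. For these, an explicit controller attains any prescribed subexponential rate on noise-free, exponentially settling plants, while no periodic sampled-data controller can guarantee an exponential rate. With noise, the threshold lies between subpolynomial and polynomial rates. When the sampling period may vary, an analogous condition is sufficient for σ-compact families of exponentially stable finite-dimensional plants, and is necessary when minimisers are unique.

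*Key words:* Extremum seeking control, global optimisation, a priori information, analytic continuation, fundamental limitations.

## Nomenclature

| | |
|---|---|
| $\Omega$ | The input set $[0,1]^m$ |
| $\lVert\cdot\rVert$ | The maximum norm of a vector |
| $C(\Omega)$ | The continuous real functions on $\Omega$, with the supremum norm $\lVert\cdot\rVert_\infty$ |
| $\mathcal A$ | The functions that are real-analytic on a neighbourhood of $\Omega$ |
| $y^*(Q)$, $U^*(Q)$ | The minimum of $Q$ on $\Omega$ and the set of its global minimisers |
| σ-compact | A countable union of compact sets |

## 1 Introduction

The purpose of extremum seeking is to bring a plant of unknown model to its best steady state and keep it there. When the steady-state, or readout, map has local extrema, these two tasks conflict. A deterministic method that finds the minimum of every Lipschitz function must sample a dense set (Törn and Žilinskas, 1989; Stephens and Baritompa, 1998), as DIRECT does (Jones et al., 1993). In offline optimisation this is harmless, because only the best sample is kept. In feedback, every sample is applied to the plant.

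Khong et al. (2013a) pointed out this conflict when they placed DIRECT in the sampled-data loop of Teel and Popović (2001). Their remedy is to stop the search with the help of a Lipschitz constant. Related schemes appear in Nešić et al. (2013) and Khong et al. (2013b). These results have two limitations. Convergence is practical rather than exact, and the waiting time must be tuned from bounds on the initial state and the settling of the plant.

Dither-based schemes have different restrictions. Tan et al. (2009) pass local extrema under a condition on a bifurcation diagram, and Mimmo et al. (2022) do so when the local minima have bounded depth. Both obtain practical convergence. Yilmaz et al. (2024) obtain exact exponential convergence, locally near a nondegenerate extremum.

This paper asks what must be known about a plant for *exact and global* extremum seeking to be possible, and how fast it can then be. Mårtensson (1985) asked the first of these questions for adaptive stabilisation. Three answers are given.

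1. **Solvability** (Theorem 9). Let the readout lie in a σ-compact class, and let the plant settle at a known type of rate. Convergence of the input to the set of global minimisers is achievable exactly when the class contains no *decoy*. A decoy is a map that agrees near its minimisers with a better member of the class. A known Lipschitz constant is neither necessary nor sufficient. Among the Denjoy–Carleman smoothness classes, the solvable ones are exactly the quasi-analytic ones.

2. **Speed** (Theorems 13 and 14). For analytic readouts and noise-free, exponentially settling plants, any prescribed rate $e^{-o(t)}$ is attained. The controller uses no numerical bound on the plant, and the minimisers may be degenerate or non-isolated. No periodic sampled-data controller guarantees an exponential rate, even for polynomial readouts and a known plant decay rate. With measurement noise, every rate $t^{-o(1)}$ is attainable almost surely and no polynomial rate is.

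3. **Knowledge of the dynamics** (Theorem 18). If the sampling period may vary, the criterion extends to σ-compact families of exponentially stable finite-dimensional plants, with necessity when minimisers are unique. It covers such plants that are analytic in the state but only Lipschitz in the input. For them, dense sampling is compatible with convergence of the output.

The obstruction in the first result has precedents for finitely many actions. Alternatives that cannot be detected from the optimal action underlie the regret bounds of Graves and Lai (1997) and Lattimore and Munos (2014). The word *decoy* is taken from Slivkins et al. (2025), who use it to characterise the failure of greedy bandit algorithms. With a continuum of inputs, the probing region must shrink towards an unknown set while still revealing the global minimum of a map from an infinite-dimensional class. This is the difficulty in proving sufficiency, and it also causes the speed limit. To our knowledge, none of the three results has appeared before.

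Section 2 describes an abstract search method, and Section 3 analyses its robustness. The solvability criterion is proved in Section 4 and the rates in Section 5. Section 6 treats families of plants, and Section 7 gives examples.

## 2 The search method

**Definition 1** *A map $Q\in C(\Omega)$ is a decoy for $Q'\in C(\Omega)$ if $y^*(Q')<y^*(Q)$ and $Q=Q'$ on a neighbourhood in $\Omega$ of $U^*(Q)$. A class $\mathcal F\subset C(\Omega)$ is decoy-free if it contains no such pair. It is strongly decoy-free if no two members with $y^*(Q')<y^*(Q)$ agree near even one point of $U^*(Q)$.*

The two properties coincide when every member has a unique minimiser.

The search method is used three times below, so it is stated abstractly. Let $\Theta=\bigcup_jK_j$ be a set of *hypotheses*, where $K_1\subset K_2\subset\cdots$ are nonempty compact subsets of a metric space. Let $E$ be a set of *experiments*, with a distinguished subset $E_0$. A hypothesis $\theta$ specifies an optimal value $y^*(\theta)$ and, for each $e\in E$, a result $R(\theta,e)\in\mathbb R$ and a cost $V(\theta,e)\ge0$.

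**Assumption 2** *The functions $y^*$, $R(\cdot,e)$ and $V(\cdot,e)$ are continuous on each $K_j$. Moreover:*

(i) *$\inf_{e\in E_0}V(\theta,e)=0$ for every $\theta$.*

(ii) *If $y^*(\theta')<y^*(\theta)$ and $r>0$, then some $e\in E$ has $V(\theta,e)<r$ and $R(\theta,e)\ne R(\theta',e)$.*

For each integer $l\ge1$, the set of pairs $(\theta,\theta')\in K_l^2$ with $y^*(\theta')\le y^*(\theta)-1/l$ is compact. By (ii), it is covered by the relatively open sets
$$\{(\theta,\theta'):\ V(\theta,e)<1/l,\ |R(\theta,e)-R(\theta',e)|>3\delta\},\qquad e\in E,\ \delta>0.$$
By (i), $K_l$ is covered by the sets $\{V(\cdot,e)<1/l\}$, $e\in E_0$. Finite subcovers give a finite set $E_l\subset E$ and a number $\delta_l\in(0,1/l]$ with the following properties. For all $\theta,\theta'\in K_l$, the *batch*
$$B_l(\theta):=\{e\in E_l: V(\theta,e)<1/l\}$$
meets $E_0$, and
$$y^*(\theta')\le y^*(\theta)-1/l\ \Longrightarrow\ \max_{e\in B_l(\theta)}|R(\theta,e)-R(\theta',e)|>3\delta_l. \tag{1}$$

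Every nonempty compact metric space is a continuous image of the Cantor set in $[0,1]$ (Kechris, 1995, Thm. 4.18). Fix such a surjection $\pi_j$ onto each $K_j$.

**Algorithm 1** *Initialise the level $l:=1$. At stage $k=1,2,\dots$, do the following.*

(i) *Call $\theta\in K_j$ $j$-consistent if, for every stage $i$ with $j\le i<k$, it predicts all the results of stage $i$ to within $\delta_{l_i}$. Let $j_k$ be the least $j$ for which such a hypothesis exists.*

(ii) *Let $s_k$ be the least point of the Cantor set for which $\theta_k:=\pi_{j_k}(s_k)$ is $j_k$-consistent.*

(iii) *Set $l:=\max\{l,j_k\}$ and $l_k:=l$. Perform every experiment $e\in B_l(\theta_k)$, obtaining results $\hat R_k(e)$.*

(iv) *If $|\hat R_k(e)-R(\theta_k,e)|\le2\delta_l$ for all these experiments, increase $l$ by one.*

The steps are well defined, since $j=k$ always qualifies in (i) and consistency is a closed condition.

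**Remark 3** *Step (i) is identification by enumeration (Gold, 1967), applied to compact sets; compare Dembo and Peres (1994). Raising $j$ both enlarges the class and discards early data. Step (ii) makes the hypotheses converge even if the true one is never identified. Step (iv) lets the probing shrink only after a prediction has been confirmed.*

## 3 Robustness analysis

### 3.1 Imprecise experiments

Algorithm 1 tolerates finitely many arbitrarily wrong results, without knowing their number.

**Lemma 4** *Let Assumption 2 hold and let $\theta^\circ\in\Theta$. Suppose that, for all large $k$, the results of stage $k$ are within $\delta_{l_k}$ of $R(\theta^\circ,\cdot)$. Then $l_k\to\infty$, and $\theta_k$ converges within some $K_j$ to a hypothesis $\theta_\infty$ with $y^*(\theta_\infty)\le y^*(\theta^\circ)$. For all large $k$,*
$$|R(\theta_\infty,e)-R(\theta^\circ,e)|\le2/l_k\qquad\text{for all }e\in B_{l_k}(\theta_k). \tag{2}$$

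**PROOF.** For fixed $j$, the set of $j$-consistent hypotheses shrinks as $k$ grows, so $j_k$ is nondecreasing. For some $J$, the hypothesis $\theta^\circ$ is $J$-consistent at every stage. Hence $j_k$ is eventually a constant $j\le J$.

From then on $s_k$ is nondecreasing, so $\theta_k$ converges to some $\theta_\infty\in K_j$. By closedness, $\theta_\infty$ is $j$-consistent at every stage. This gives (2).

Suppose the test in (iv) is passed only finitely often. Then $l_k$ is eventually a constant $l$, and every late stage has an $e\in E_l$ with
$$|\hat R_k(e)-R(\theta_k,e)|>2\delta_l,\qquad|\hat R_k(e)-R(\theta_\infty,e)|\le\delta_l.$$
This is impossible, because $E_l$ is finite and $\theta_k\to\theta_\infty$. So the test is passed infinitely often and $l_k\to\infty$.

At a late stage with $l_k\ge J$ at which the test is passed, $R(\theta_k,\cdot)$ and $R(\theta^\circ,\cdot)$ differ by at most $3\delta_{l_k}$ on the batch. By (1), $y^*(\theta^\circ)>y^*(\theta_k)-1/l_k$. Letting $k\to\infty$ along these stages completes the proof. □

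### 3.2 Indistinguishable maps

The lower bounds in Sections 4 and 5 use a standard change of measure (cf. Shiryaev, 1996, Ch. VII, §6). Fix numbers $\sigma_k>0$. Suppose a rule chooses $u_k$ as a measurable function of a random seed and of $\hat y_1,\dots,\hat y_k$, where
$$\hat y_{k+1}=Q(u_k)+\sigma_k\eta_k. \tag{3}$$
The $\eta_k$ are independent standard Gaussian variables, independent of the seed. Write $\mathbb P_Q$ for the joint law of the seed and the samples.

**Lemma 5** *Let $d_k:=(Q'(u_k)-Q(u_k))/\sigma_k$. If $\mathbb P_Q(A)>0$ and $\sum_kd_k^2<\infty$ on the event $A$, then $\mathbb P_{Q'}(A)>0$.*

**PROOF.** Choose $M$ such that $A_M:=A\cap\{\sum_k d_k^2\le M\}$ has positive $\mathbb P_Q$-probability. Set $\tilde d_k:=d_k$ if $\sum_{i\le k}d_i^2\le M$, and $\tilde d_k:=0$ otherwise. Let $\tilde{\mathbb P}$ be the law obtained when
$$\hat y_{k+1}=Q'(u_k)-\sigma_k\tilde d_k+\sigma_k\eta_k.$$
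This process coincides with (3) until the sum exceeds $M$. Therefore $\tilde{\mathbb P}(A_M)=\mathbb P_Q(A_M)$.

On the seed and the first $n$ samples, the density of $\tilde{\mathbb P}$ with respect to $\mathbb P_{Q'}$ is $\exp\sum_{k<n}(-\tilde d_k\eta_k-\tilde d_k^2/2)$. Its second moment is at most $e^M$, because $\sum\tilde d_k^2\le M$. The Cauchy–Schwarz inequality gives $\tilde{\mathbb P}(S)^2\le e^M\mathbb P_{Q'}(S)$ for events $S$ involving finitely many samples. The monotone class theorem extends this to all events. Now take $S=A_M$. □

## 4 Extremum seeking via the search method

### 4.1 The dynamical plant

A *gauge* is an increasing unbounded function $b:[0,\infty)\to[0,\infty)$. The main examples are the *exponential gauge* $b(t)=t$ and the *polynomial gauge* $b(t)=\log(1+t)$.

**Definition 6** *A plant, together with its initial state, is a map from piecewise constant inputs $u:[0,\infty)\to\Omega$ to real outputs $y$, where $y(t)$ depends measurably on $u|_{[0,t)}$. It has readout $Q$ and gauge $b$ if there are $C,\lambda>0$ and a nondecreasing function $\gamma$ with $\gamma(0)=\gamma(0^+)=0$ such that*
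$$|y(t)-Q(c)|\le Ce^{-\lambda b(t-s)}+\gamma\Big(\sup_{s\le\tau<t}\|u(\tau)-c\|\Big) \tag{4}$$
*for all inputs, all $c\in\Omega$ and all $0\le s<t$. The set of plants with gauge $b$ and readout in $\mathcal F$ is denoted by $\mathcal P(\mathcal F,b)$.*

The controller knows none of $C$, $\lambda$ and $\gamma$. They may depend on the initial state, so convergence on all of $\mathcal P(\mathcal F,b)$ is global in the initial state.

**Remark 7** *Consider*
$$\dot x=f(x,u),\qquad y=h(x), \tag{5}$$
*with $f$ and $h$ locally Lipschitz. Suppose the set reachable from $x(0)$ is bounded. Suppose also that, under each constant input $c$, solutions starting in that set approach an equilibrium $\ell(c)$ at a uniform rate $O(e^{-\lambda b(t)})$. Compare a trajectory with the one whose input is switched to $c$ at time $\max\{s,t-\tau\}$. Gronwall's inequality gives (4) with $Q=h\circ\ell$ and*
$$\gamma(r)=\inf_{\tau>0}\big(Ce^{-\lambda b(\tau)}+Le^{L\tau}r\big)$$
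*for suitable $C,L$. For the exponential gauge, $\gamma(r)=O(r^\kappa)$ for some $\kappa>0$.*

The sampling period is arbitrary and is taken as the unit of time. Thus $u(t)=u_k$ on $[k,k+1)$, and the controller receives $\hat y_k=y(k)+\xi_k$. A *noise* is any independent zero-mean sequence $(\xi_k)$ with bounded variances, the zero sequence included. Controllers may use an independent random seed unless they are called deterministic.

A *measurement of length $n$ at $a$* holds the input at $a$ for $2n$ periods and averages the last $n$ samples. By (4), it differs from $Q(a)$ by at most $Ce^{-\lambda b(n)}$ plus a noise average. If the variances are at most $\sigma^2$, that average exceeds $\delta$ in modulus with probability at most $\sigma^2/(n\delta^2)$, conditionally on the past.

The lower bounds need only the plants
$$\Sigma(Q,w):\qquad y(t)=Q(u(t^-))+w(t),$$
in which $w$ is the free response. They satisfy (4) whenever $|w(t)|\le Ce^{-\lambda b(t)}$.

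**Remark 8** *The direct feedthrough in $\Sigma(Q,w)$ is inessential. If $w(k)=O(e^{-\lambda k})$, consider*
$$\dot x=-x+Q(u)+\varphi(z),\qquad\dot z=-\lambda z,\qquad y=x,$$
*with $x(0)=0$ and $z(0)=1$. Placing one bump on each interval $(e^{-\lambda(k+1)},e^{-\lambda k})$ gives a Lipschitz $\varphi$ for which*
$$y(k+1)=e^{-1}y(k)+(1-e^{-1})\big(Q(u_k)+w(k+1)\big).$$
*A controller for these plants, preceded by this filter, is a controller for $\Sigma(Q,w)$. So the noise-free lower bounds for the exponential gauge also apply to two-state plants of the form (5).*

### 4.2 The solvability criterion

**Theorem 9** *Let $\mathcal F\subset C(\Omega)$ be nonempty and σ-compact, let $b$ be a gauge, and let $\sigma>0$. The following are equivalent.*

(a) *$\mathcal F$ is decoy-free.*

(b) *One deterministic controller achieves $\operatorname{dist}(u(t),U^*(Q))\to0$ almost surely, for every plant in $\mathcal P(\mathcal F,b)$ and every noise.*

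(c) *For each $\mu>0$, some controller achieves $\limsup_kQ(u_k)\le y^*(Q)+\mu$ almost surely for every plant in $\mathcal P(\mathcal F,b)$, in the absence of noise.*

(d) *For each $\mu>0$, some controller achieves the same bound almost surely for every static plant $\Sigma(Q,0)$, $Q\in\mathcal F$, under independent $N(0,\sigma^2)$ noise.*

*If $\mathcal F$ is strongly decoy-free, the controller in (b) can be chosen so that, almost surely, $u(t)$ converges to a single global minimiser and $y(t)\to y^*(Q)$.*

**PROOF.** *(a) implies (b).* Take $\Theta=\mathcal F$ and $E=E_0=\Omega$, with
$$R(q,a)=q(a),\qquad V(q,a)=q(a)-y^*(q).$$
Each set $\{V(q,\cdot)<r\}$ is a neighbourhood of $U^*(q)$, so (a) gives Assumption 2.

Run Algorithm 1. At stage $k$ and level $l$, use measurements of the least length $n$ for which
$$e^{-b(n)/k}\le\delta_l/k,\qquad 4|E_l|/(n\delta_l^2)\le k^{-2}.$$
For $k\ge\max\{2C,1/\lambda\}$, the transient error is at most $\delta_l/2$. The probability that some noise average in stage $k$ exceeds $\delta_l/2$ is $O(k^{-2})$. By the Borel–Cantelli lemma, Lemma 4 applies almost surely with $\theta^\circ=Q$. By (2), every input $a$ applied in a late stage $k$ satisfies
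$$Q(a)\le\theta_\infty(a)+2/l_k\le y^*(\theta_k)+\|\theta_k-\theta_\infty\|_\infty+3/l_k.$$
The right-hand side tends to $y^*(\theta_\infty)\le y^*(Q)$. Hence $Q(u(t))\to y^*(Q)$, and (b) follows by compactness of $\Omega$.

*The strongly decoy-free case.* Take as hypotheses the pairs $(q,c)$ with $q\in\mathcal F$ and $c\in U^*(q)$. These form a σ-compact set. Keep $R$ and $y^*$, and set $V((q,c),a)=\|a-c\|$. Assumption 2 holds, so Lemma 4 gives a limit $(q_\infty,c_\infty)$, and $u(t)\to c_\infty$. By (2) and continuity,
$$Q(c_\infty)=q_\infty(c_\infty)=y^*(q_\infty)\le y^*(Q).$$
Then (4), with $c=c_\infty$ and $s=t/2$, gives $y(t)\to y^*(Q)$.

*(b) implies (c) and (d).* This is immediate.

*Each of (c) and (d) implies (a).* Suppose $Q\in\mathcal F$ is a decoy for $Q'\in\mathcal F$. Choose $\mu>0$ so small that $2\mu<y^*(Q)-y^*(Q')$ and $Q=Q'$ on $\{Q<y^*(Q)+2\mu\}$. Take the controller provided for this $\mu$.

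In case (d), put $\sigma_k=\sigma$ in (3). In case (c), put $\sigma_k=e^{-b(k+1)}/(k+1)$. Then $w(k+1):=\sigma_k\eta_k$, with $w=0$ at other times, is almost surely $O(e^{-b})$. So (3) describes a randomly drawn noise-free plant in $\mathcal P(\mathcal F,b)$. In both cases, using Fubini's theorem for (c), the controller meets its guarantee under both $\mathbb P_Q$ and $\mathbb P_{Q'}$.

The event $A=\{\limsup Q(u_k)\le y^*(Q)+\mu\}$ therefore has $\mathbb P_Q(A)=1$. On $A$, for all large $k$,
$$Q'(u_k)=Q(u_k)>y^*(Q')+2\mu.$$
Lemma 5 gives $\mathbb P_{Q'}(A)>0$, which contradicts the guarantee for $Q'$. □

Smoothness assumptions without numerical bounds define linear classes, for which the criterion has a classical form.

**Corollary 10** *Let $\mathcal F$ be a σ-compact linear subspace of $C(\Omega)$ that contains the quadratic polynomials. Statements (a)–(d) hold if and only if no nonzero member of $\mathcal F$ vanishes on a nonempty open subset of $\Omega$. In that case $\mathcal F$ is strongly decoy-free.*

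*In particular, let $(M_n)$ be nondecreasing and log-convex with $M_0=1$. Let $\mathcal F$ be the class of smooth $Q$ for which some $A$ gives $\|\partial^\alpha Q\|_\infty\le A^{|\alpha|+1}M_{|\alpha|}$ for all $\alpha$. Then (a)–(d) hold if and only if $\sum_nM_n/M_{n+1}=\infty$.*

**PROOF.** If $q\in\mathcal F$ is nonzero and vanishes near $c$, then $Q(u)=\sum_i(u_i-c_i)^2$ is a decoy for $Q+sq$ for a suitable real $s$. If there is no such $q$, two members that agree near a point are equal.

The last class is linear and is σ-compact by the Arzelà–Ascoli theorem. The Denjoy–Carleman theorem (Hörmander, 1990, §1.3) states the following for one variable. If the series diverges, a member that vanishes to infinite order at a point is zero. If it converges, there are nonzero members with arbitrarily small support. Restriction to segments carries the first statement to $\Omega$. Products of one-variable functions carry the second, since $M_iM_j\le M_{i+j}$. □

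**Remark 11** *Without σ-compactness, (a) does not imply (b). Let $\mathcal F$ consist of $Q_0(u)=\|u\|$ and all continuous maps with minimum $-1$ that agree with $Q_0$ on no neighbourhood of $0$. This class is decoy-free. On $\Sigma(Q_0,0)$ without noise, a controller as in (b) produces $u_k\to0$. Let $Z=\{0,u_0,u_1,\dots\}$. For a suitable $s>0$, the map $Q_0-s\operatorname{dist}(\cdot,Z)$ belongs to $\mathcal F$. It produces the same inputs, although $0$ does not minimise it.*

## 5 Speed of convergence for analytic readouts

In this section $b$ is the exponential or the polynomial gauge. Both are concave and vanish at $0$.

### 5.1 Extrapolation from a small grid

The controller estimates Taylor coefficients on a small grid and sums them with fixed weights. The weights come from the classical summation of a power series in its Mittag-Leffler star (Hardy, 1949).

For an integer $p\ge2$, the compact set
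$$S_p=\{z\in\mathbb C:\ |z|\le p,\ \operatorname{dist}(z,[1,\infty))\ge1/p\}$$
has connected complement. By Runge's theorem, some polynomial $s_p$ is within $p^{-2p}$ of $1/(1-z)$ on $S_p$. By symmetry, its coefficients may be taken real. Define the weights $a_{p,i}$ by
$$W_p(z):=1+z+\dots+z^{p-1}+z^ps_p(z)=\sum_{i=0}^{D_p}a_{p,i}z^i.$$
Then
$$|W_p(z)-1/(1-z)|\le p^{-2p}|z|^p\qquad\text{on }S_p. \tag{6}$$

Put $N_p:=D_p+p$. For $c\in\Omega$ and $0<r\le1/2$, consider the grid of points with coordinates $c_i\pm rj/N_p$, $0\le j\le N_p$. The sign is $+$ if $c_i\le1/2$ and $-$ otherwise, so the grid lies in $\Omega$. Given data on the grid, let $\sum_\alpha\hat q_\alpha(u-c)^\alpha$ be their interpolant of degree at most $N_p$ in each variable, and define
$$\hat Q(u):=\sum_{|\alpha|\le D_p}a_{p,|\alpha|}\,\hat q_\alpha\,(u-c)^\alpha. \tag{7}$$

**Lemma 12** *There are numbers $\bar r_p\in(0,1/2]$, depending only on $p$ and $m$, with the following property. For each $Q\in\mathcal A$ there is a $p_0$ such that, if $p\ge p_0$, $r\le\bar r_p$, $c\in\Omega$ and the data are within $r^{N_p+1}$ of $Q$, then*
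$$|\hat Q(u)-Q(u)|\le r^p+\tfrac1p\|u-c\|^p\qquad\text{for all }u\in\Omega. \tag{8}$$

**PROOF.** Choose $\omega\in(0,1]$ and $M\ge1$ such that $Q$ extends holomorphically, with $|Q|\le M$, to a neighbourhood of the set of complex points within distance $\omega$ of $\Omega$. Let $p\ge p_0:=2M/\omega$ and write $N=N_p$. Let $\tilde Q$ be (7) with the true Taylor coefficients of $Q$ at $c$ in place of $\hat q_\alpha$. Clearly $\tilde Q(c)=Q(c)$.

*Summation error.* Let $d=\|u-c\|\in(0,1]$ and $\phi(\zeta)=Q(c+\zeta(u-c))$. This function is holomorphic and bounded by $M$ on and inside the curve $\Gamma=\{\zeta:\operatorname{dist}(\zeta,[0,1])=\omega/d\}$. Cauchy's formula gives
$$\tilde Q(u)-Q(u)=\frac1{2\pi i}\oint_\Gamma\phi(\zeta)\Big[W_p(1/\zeta)-\frac1{1-1/\zeta}\Big]\frac{d\zeta}\zeta.$$
For $\zeta\in\Gamma$ we have $|1/\zeta|\le d/\omega\le p$. For real $x\ge1$,
$$|1/\zeta-x|=\frac{x\,|\zeta-1/x|}{|\zeta|}\ge\frac{\omega/d}{1+\omega/d}\ge\frac\omega2\ge\frac1p.$$
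Thus $1/\zeta\in S_p$. The length of $\Gamma$ is $2+2\pi\omega/d$, so $(2\pi)^{-1}\oint_\Gamma|d\zeta|/|\zeta|\le2/\omega$. By (6),
$$|\tilde Q(u)-Q(u)|\le\frac{2M}\omega\,p^{-2p}(d/\omega)^p\le p^{1-p}d^p\le d^p/p.$$

*Interpolation error.* Let $r\le1/(2p)$. By Cauchy's estimates for $\phi$, the Taylor polynomial of $Q$ of total degree $N$ differs from $Q$ on the grid by at most
$$2M(r/\omega)^{N+1}\le2p^{N+2}r^{N+1}.$$
Interpolation reproduces this polynomial. Rescaling the grid to unit size shows that, for $|\alpha|\le D_p$, the error in $\hat q_\alpha$ is at most $r^{N+1-|\alpha|}$ times a constant depending only on $p$ and $m$. Since $N-D_p=p$, it follows that $\|\hat Q-\tilde Q\|_\infty\le\Lambda_pr^{p+1}$, where $\Lambda_p$ depends only on $p$ and $m$. Take $\bar r_p=\min\{1/(2p),1/\Lambda_p\}$. □

### 5.2 Attainable rates

Let $g\ge0$ be continuous with $g(t)=o(b(t))$. The target rate is $e^{-g(t)}$. For $k\ge0$, put $b_k=b(2^k)$ and $\epsilon_k=\sup_{t\ge2^k}g(t)/b(t)$, and define
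$$\rho_k=\max_{0\le i\le k}b_i\big(\epsilon_i^{1/2}+(i+1)^{-1/2}\big),\qquad r_k=e^{-\rho_k}.$$
We have $\epsilon_k\downarrow0$, $b_{k+1}\le2b_k$ and $b_k\ge(k+1)/3$. Therefore
$$\tfrac13\sqrt{k+1}\le\rho_k\le\rho_{k+1}\le2\rho_k,\qquad\rho_k=o(b_k),\qquad\sup_{2^k\le t\le2^{k+2}}g(t)=o(\rho_k). \tag{9}$$

Let $p_k$ be the largest $p\in\{2,\dots,k\}$ such that
$$r_k\le\bar r_p,\qquad(N_p+1)^{m+1}\le\min\{k,(b_k/\rho_k)^{1/2}\}. \tag{10}$$
Every fixed $p$ qualifies for all large $k$, so $p_k\to\infty$.

**Algorithm 2** *Choose $c_0\in\Omega$ and hold it on $[0,1)$. Stage $k\ge0$ occupies $[2^k,2^{k+1})$. If $p_k$ is undefined, hold $c_k$ and set $c_{k+1}:=c_k$. Otherwise, with $p=p_k$:*

(i) *Form the grid of $G_k=(N_p+1)^m$ points with corner $c_k$ and size $r_k$. At each point take a measurement of length $n_k=\lfloor2^{k-1}/G_k\rfloor$. Hold $c_k$ for any remaining time.*

(ii) *Compute $\hat Q$ from (7).*

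(iii) *Let $c_{k+1}$ be the lexicographically first minimiser over $\Omega$ of $\hat Q(u)+\frac2p\|u-c_k\|^p$.*

Step (iii) resembles the regularised Taylor methods of local optimisation (Birgin et al., 2017). Here (8) makes the model accurate on all of $\Omega$, so the same step also performs the global search.

**Theorem 13** *Let $b$ be either the exponential gauge with no noise, or the polynomial gauge with any noise. For every plant in $\mathcal P(\mathcal A,b)$, Algorithm 2 almost surely gives*
$$\|u(t)-u^*\|=O(e^{-g(t)})$$
*for some global minimiser $u^*$, and $y(t)\to y^*(Q)$. If $\gamma(r)=O(r^\kappa)$ for some $\kappa>0$, then also $|y(t)-y^*(Q)|=O(e^{-g(t)})$. The implied constants depend on the plant and the noise realisation.*

**PROOF.** Write $p=p_k$, $N=N_p$ and $y^*=y^*(Q)$.

*The data are eventually accurate.* By (9) and (10),
$$(N+1)\rho_k\le(b_k\rho_k)^{1/2}/G_k=o(b_k/G_k),\qquad b_k/G_k\to\infty.$$
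Also $n_k\ge2^{k-2}/G_k$, so concavity gives $b(n_k)\ge b_k/(4G_k)$. Hence $Ce^{-\lambda b(n_k)}\le r_k^{N+1}/2$ for all large $k$.

For the polynomial gauge, $r_k^{N+1}=e^{-o(k)}$. The probability that some noise average in stage $k$ exceeds $r_k^{N+1}/2$ is then $O(k^22^{-k}e^{o(k)})$, which is summable. In both cases, almost surely, (8) holds at all late stages.

*Global convergence.* Let $d_k=\operatorname{dist}(c_k,U^*(Q))\le1$ and $e_k=\max\{d_k,r_k\}$. In step (iii), compare $c_{k+1}$ with a global minimiser nearest to $c_k$, and apply (8) at both points. This gives
$$Q(c_{k+1})-y^*+\tfrac1p\|c_{k+1}-c_k\|^p\le2r_k^p+\tfrac3pd_k^p\le4e_k^p. \tag{11}$$
The middle expression tends to zero. So $Q(c_k)\to y^*$ and $d_k\to0$. Inequality (11) also gives $\|c_{k+1}-c_k\|\le(4p)^{1/p}e_k\le3e_k$.

*The rate.* We use Łojasiewicz's inequality (Łojasiewicz, 1959; Bierstone and Milman, 1988, §6). If $F$ is real-analytic on $\mathbb R^m$ with nonempty zero set $Z$, then on each compact set $\operatorname{dist}(s,Z)^\nu\le C_0|F(s)|$ for some $\nu,C_0>0$. Apply this to
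$$F(s)=Q(\sin^2s_1,\dots,\sin^2s_m)-y^*$$
on $[0,\pi/2]^m$. The substitution is 1-Lipschitz and maps this cube onto $\Omega$. Thus
$$\operatorname{dist}(u,U^*(Q))^\nu\le C_0\,(Q(u)-y^*)\qquad\text{on }\Omega.$$

With (11), this yields $d_{k+1}^\nu\le4C_0e_k^{p_k}$. Since $p_k\to\infty$ and $e_k\to0$, eventually $d_{k+1}\le e_k^3$. Put $x_k=\log(1/d_k)/\rho_k$, which lies in $(0,\infty]$ for large $k$. By (9),
$$x_{k+1}\ge\tfrac32\min\{x_k,1\}.$$
So eventually $x_k\ge1$, that is, $d_k\le r_k$. Then $\|c_{k+1}-c_k\|\le3r_k$. By (9) again,
$$\sum_{i\ge k}r_i\le r_k^{1/2}\sum_{i\ge0}e^{-\rho_i/2}=O(r_k^{1/2}).$$
Hence $c_k$ converges to some $u^*\in U^*(Q)$, and $\sup_{t\ge2^k}\|u(t)-u^*\|=O(e^{-\rho_k/2})$.

For $2^{k+1}\le t<2^{k+2}$, inequality (4) with $s=2^k$ gives
$$|y(t)-y^*|\le Ce^{-\lambda b_k}+\gamma\big(O(e^{-\rho_k/2})\big).$$
For such $t$ we have $g(t)=o(\rho_k)$, and $\rho_k=o(b_k)$. All the claims follow. □

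### 5.3 Unattainable rates

The condition $g=o(b)$ cannot be relaxed to $g=\varepsilon b$, even if $\varepsilon>0$ may depend on the plant.

**Theorem 14** *Let $b$ be the exponential or the polynomial gauge, and fix $\lambda>0$. Suppose a controller achieves $Q(u_k)\to y^*(Q)$ almost surely on every noise-free plant $\Sigma(Q,w)$ with $Q$ a polynomial and $w=O(e^{-\lambda b})$. Then, for every nonconstant polynomial $Q$, there is such a $w$ for which, almost surely,*
$$\limsup_{k\to\infty}e^{\varepsilon b(k)}\big(Q(u_k)-y^*(Q)\big)=\infty\qquad\text{for all }\varepsilon>0. \tag{12}$$

*Suppose instead that a controller achieves this convergence on every polynomial static plant $\Sigma(Q,0)$ under independent $N(0,\sigma^2)$ noise, with $\sigma>0$. Then (12) holds almost surely, with the polynomial gauge, on every such plant with nonconstant $Q$.*

**PROOF.** In the first case, take $\sigma_k=e^{-(\lambda+1)b(k+1)}$ in (3). Since $e^{b(k)}\ge k+1$, the free response $w(k+1)=\sigma_k\eta_k$ is almost surely $O(e^{-\lambda b})$. In the second case, take $\sigma_k=\sigma$. Either way, the controller converges $\mathbb P_{Q'}$-almost surely for every polynomial $Q'$.

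Write $y^*=y^*(Q)$, and suppose that the event
$$A_\varepsilon=\{Q(u_k)-y^*=O(e^{-\varepsilon b(k)})\}$$
has positive $\mathbb P_Q$-probability. Choose an integer $n\ge(\lambda+2)/\varepsilon$ and set
$$Q'=Q-s\,(Q-y^*)^n.$$
Since $Q$ is nonconstant, $s$ can be taken so large that $y^*(Q')<y^*$.

Because $b(k+1)\le b(k)+1$, on $A_\varepsilon$ we have
$$(Q'(u_k)-Q(u_k))/\sigma_k=O(e^{-b(k)})=O(1/k).$$
Lemma 5 gives $\mathbb P_{Q'}(A_\varepsilon)>0$. But on $A_\varepsilon$ we have $Q'(u_k)\to y^*>y^*(Q')$, a contradiction.

Hence $\mathbb P_Q(\bigcup_jA_{1/j})=0$, which is (12). In the first case, Fubini's theorem supplies a fixed $w$. □

**Remark 15** *The obstruction is present even when the actual readout is a convex quadratic. A controller that settles exponentially cannot separate terms of high degree from the plant's transient, and such terms may conceal a better minimum. Nevertheless, for exponentially settling plants as in Remark 7 with analytic readout and no noise, the choice $g(t)=\sqrt t$ makes the total loss $\int_0^\infty|y(t)-y^*(Q)|\,dt$ finite.*

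## 6 Extension to families of plants

So far, the prior information has concerned only the readout and the gauge. Knowledge of the dynamics allows another kind of probing, since a short input pulse barely moves the state.

In this section controllers are deterministic and choose their holding times freely, with finitely many switches in bounded time. They sample $y+w$, where the disturbance $w$ decays exponentially with unknown constants. There is no random noise.

**Definition 16** *A compact family consists of a compact metric space $K$, a closed ball $X\subset\mathbb R^n$, constants $C,\lambda>0$, and plants (5) with data $f_\theta$, $h_\theta$ and $\ell_\theta:\Omega\to X$, for $\theta\in K$. The maps $f$, $h$, $\partial_xf$, $\partial_xh$ and $\ell$ are jointly continuous in their arguments, including $\theta$, for $x$ in a neighbourhood of $X$.*

*An initial state is admissible for $\theta$ if, under every piecewise constant input, the solution stays in $X$ and satisfies*
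$$\|x(t)-\ell_\theta(c)\|\le Ce^{-\lambda(t-s)}\quad\text{whenever }u=c\text{ on }[s,t).$$
*Each $\ell_\theta(c)$ is required to be admissible and to be an equilibrium for the input $c$, with Hurwitz Jacobian. A family is a countable disjoint union of compact families, possibly of different orders.*

Write $Q_\theta=h_\theta\circ\ell_\theta$ and $[v]=\sup_t\int_t^{t+1}\|v(\tau)\|\,d\tau$. Say that $u\to c$ *in the mean* if $\int_t^{t+1}\|u(\tau)-c\|\,d\tau\to0$. A controller *solves* a family if, for every member, admissible initial state and disturbance, the input converges in the mean to a global minimiser. By the next lemma, the state and the output then converge in the ordinary sense.

**Lemma 17** *Apply to one member of a family two inputs that agree for large $t$ and converge in the mean to $c$. From any admissible initial states, both solutions converge to $\ell(c)$, and their difference decays exponentially.*

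**PROOF.** The function
$$F(a)=\max_{x\in X}\big(\|f(x,a)-f(x,c)\|+\|\partial_xf(x,a)-\partial_xf(x,c)\|\big)$$
is bounded and tends to zero as $a\to c$. Hence $\int_t^{t+1}F(u)\to0$.

Let $L$ be a Lipschitz constant of $f$ in $x$ on $X$. Comparison with the solution whose input is switched to $c$ at time $t-\tau$ gives
$$\|x(t)-\ell(c)\|\le Ce^{-\lambda\tau}+e^{L\tau}\int_{t-\tau}^tF(u).$$
Letting $t\to\infty$ and then $\tau\to\infty$ proves convergence.

For large $t$, the difference $z$ of the two solutions therefore obeys $\dot z=(A+\Delta(t))z$, where $A=\partial_xf(\ell(c),c)$ and $\int_t^{t+1}\|\Delta\|\to0$. Choose $M,\alpha>0$ with $\|e^{At}\|\le Me^{-\alpha t}$. Variation of constants and Gronwall's inequality give
$$\|z(t)\|\le M\|z(s)\|\exp\Big(-\alpha(t-s)+M\int_s^t\|\Delta\|\Big),$$
which decays exponentially. □

Call $\theta$ a *dynamic decoy* for $\theta'$ if $y^*(Q_{\theta'})<y^*(Q_\theta)$ and the following holds for some $c\in U^*(Q_\theta)$ and $r>0$. Started at $\ell_\theta(c)$ and $\ell_{\theta'}(c)$, the two plants give the same output for every input with $[u-c]<r$.

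**Theorem 18** *A family without dynamic decoys is solved by some controller. If every member has a unique global minimiser, the converse also holds.*

**PROOF.** *Sufficiency.* Take as hypotheses the pairs $(\theta,c)$ with $c\in U^*(Q_\theta)$, with optimal value $y^*(Q_\theta)$. An experiment $e=(a,\tau,v)$ consists of a point $a\in\Omega$, a duration $\tau\ge0$, and a piecewise constant input $v$ that equals $a$ from time $\tau$ on. Let $R((\theta,c),e)$ be the output of $\theta$ at time $\tau$, from the state $\ell_\theta(a)$ under $v$. Let
$$V((\theta,c),e)=\|a-c\|+[v-a].$$
Let $E_0$ be the set of experiments with $\tau=0$. Assumption 2 follows from continuous dependence of solutions on $\theta$ and the absence of dynamic decoys.

At stage $k$ and level $l$ of Algorithm 1, perform $e$ as follows. Hold $a$ for a time $S=k(1+\tau+\log(1/\delta_l))$, apply $v$ for a time $\tau$, and sample. By Gronwall's inequality, the error is at most $C'e^{L\tau-\lambda'S}$, where $C',L,\lambda'>0$ depend only on the plant and the disturbance. This is at most $\delta_l$ for all large $k$. Lemma 4 therefore gives a limit $(\theta_\infty,c_\infty)$.

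In late experiments, $a\to c_\infty$ and $[v-a]\to0$. Each experiment lasts at least one unit of time, so $u\to c_\infty$ in the mean. Let $Q$ be the true readout. Every batch meets $E_0$, so (2) gives
$$Q(c_\infty)=Q_{\theta_\infty}(c_\infty)=y^*(Q_{\theta_\infty})\le y^*(Q).$$

*Necessity.* Let $\theta$ be a dynamic decoy for $\theta'$, with unique minimiser $c$, and suppose a controller solves the family. Run it on $\theta$ from $\ell_\theta(c)$ with $w=0$. Its input $\bar u$ converges in the mean to $c$.

Let $\tilde u$ equal $c$ before a time $t_0$ and $\bar u$ afterwards, with $t_0$ so large that $[\tilde u-c]<r$. From their equilibria at $c$, the two plants respond identically to $\tilde u$. By Lemma 17, their responses $y$ and $y'$ to $\bar u$ differ by an exponentially decaying function $w:=y-y'$.

On the plant $\theta'$ with this disturbance, the controller receives the same samples and again produces $\bar u$. But the constant input $c$ shows that $Q_{\theta'}(c)=Q_\theta(c)>y^*(Q_{\theta'})$. This is a contradiction. □

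**Corollary 19** *Consider all plants (5), of all orders, with the following properties. The plant satisfies Definition 16 on its own, for some $X$, $C$ and $\lambda$, with $\ell$ Lipschitz. The maps $f$ and $h$ extend to bounded functions, holomorphic in $x$ on a complex neighbourhood of $X$, with $f$ uniformly Lipschitz in $u$ there. One controller achieves $y(t)\to y^*(Q)$ for all these plants, from every admissible initial state.*

**PROOF.** After a slight enlargement, $X$ has rational centre and radius. For each such $X$ and each integer $j\ge1$, consider the triples $(f,h,\ell)$ for which:

- $f$ and $h$ are real for real $x$, and are holomorphic in $x$ and bounded by $j$ on the open complex $1/j$-neighbourhood of $X$;
- $f$ and $\ell$ are $j$-Lipschitz in $u$;
- each $\ell(c)$ is an equilibrium that is admissible with $C=j$ and $\lambda=1/j$, and its Jacobian $A$ satisfies $\|e^{At}\|\le je^{-t/j}$.

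These conditions are closed under locally uniform convergence. By the theorems of Montel and Arzelà–Ascoli, they define a compact family. The countable union of these families contains every plant and initial state in the statement.

Suppose two members, started at their equilibria for $c$, respond identically whenever $[u-c]<r$. For any $a\in\Omega$, a pulse of value $a$ and duration less than $r$ is such an input. So their responses to a step from $c$ to $a$ agree on an initial interval. These responses are real-analytic in time, so they agree for all time. Letting $t\to\infty$ shows that the readouts agree at $a$. Hence there is no dynamic decoy, and Theorem 18 and Lemma 17 apply. □

The principle that short experiments distinguish analytic systems is classical; see Sussmann (1979).

## 7 Examples

### 7.1 Periodic sampling

The maps with a given Lipschitz constant $L$ contain decoys. For instance, $Lu_1$ is a decoy for $L\min\{u_1,\frac12-u_1\}$. By Theorem 9, practical convergence to arbitrary accuracy is impossible for this class without a bound on the transient, or almost surely under Gaussian noise. This explains why the Lipschitz schemes discussed in the introduction need such a bound. By contrast, the Lipschitz maps with a known minimum value form a σ-compact, strongly decoy-free class, as do the convex Lipschitz maps.

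The test plant of Khong et al. (2013a) has the dynamics
$$\dot x_1=-2x_1+u_1,\qquad\dot x_2=x_1-x_2^3+u_2,$$
and an analytic readout of Branin type. Its reachable sets are bounded. Under a constant input, the deviation $z$ of $x_2$ from equilibrium satisfies $\frac{d}{dt}|z|\le Ce^{-2t}-|z|^3/4$. Comparison with a large multiple of $(1+t)^{-1/2}$ gives $z=O((1+t)^{-1/2})$, uniformly in the input.

By Remark 7, this plant has the polynomial gauge. After normalising the input box, Algorithm 2 therefore drives its output almost surely to the exact global minimum. This holds for every initial state, every sampling period and every noise.

### 7.2 Variable sampling

Corollary 19 covers $\dot x=-x+\Phi(u)$, $y=h(x)$, for every Lipschitz $\Phi:\Omega\to\mathbb R^n$ and every real-analytic $h$. Already for $n=1$ and $h(x)=x$, the readout is an arbitrary Lipschitz function. On these first-order plants the controller must sample $\Omega$ densely, since otherwise $\Phi$ could be lowered on an unvisited ball without changing the run. The output converges all the same. Dense sampling therefore prevents convergence for a static map, but need not do so for a plant with inertia.

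## 8 Concluding remarks

For σ-compact classes of readouts and a known gauge, the absence of decoys is exactly what is needed to steer the input to the global minimisers with a fixed sampling period. For analytic readouts, the cost of a global guarantee is the gap between subexponential and exponential convergence, or between subpolynomial and polynomial convergence under noise.

These results concern asymptotic convergence, and Lyapunov stability of the loop is not claimed. Algorithm 1 relies on compactness for its batches. Algorithm 2 is explicit, but its transient may be very long, because analytic continuation is badly conditioned (Trefethen, 2020). Sharp bounds on that transient remain open, as does an exact criterion in Theorem 18 for plants with several global minimisers.

## References

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42.

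Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A., and Toint, Ph. L. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163:359–368.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117.

Gold, E. M. (1967). Language identification in the limit. *Information and Control*, 10:447–474.

Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35:715–743.

Hardy, G. H. (1949). *Divergent Series*. Oxford University Press.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition.

Jones, D. R., Perttunen, C. D., and Stuckman, B. E. (1993). Lipschitzian optimization without the Lipschitz constant. *Journal of Optimization Theory and Applications*, 79:157–181.

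Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Khong, S. Z., Nešić, D., Manzie, C., and Tan, Y. (2013a). Multidimensional global extremum seeking via the DIRECT optimisation algorithm. *Automatica*, 49:1970–1978.

Khong, S. Z., Nešić, D., Tan, Y., and Manzie, C. (2013b). Unified frameworks for sampled-data extremum seeking control: global optimisation and multi-unit systems. *Automatica*, 49:2720–2733.

Lattimore, T. and Munos, R. (2014). Bounded regret for finite-armed structured bandits. arXiv:1411.2919.

Łojasiewicz, S. (1959). Sur le problème de la division. *Studia Mathematica*, 18:87–136.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6:87–91.

Mimmo, N., Marconi, L., and Notarstefano, G. (2022). Uniform non-convex optimisation via extremum seeking. arXiv:2206.02313.

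Nešić, D., Nguyen, T., Tan, Y., and Manzie, C. (2013). A non-gradient approach to global extremum seeking: an adaptation of the Shubert algorithm. *Automatica*, 49:809–815.

Shiryaev, A. N. (1996). *Probability*. Springer, 2nd edition.

Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.

Stephens, C. P. and Baritompa, W. (1998). Global optimization requires global information. *Journal of Optimization Theory and Applications*, 96:575–588.

Sussmann, H. J. (1979). Single-input observability of continuous-time systems. *Mathematical Systems Theory*, 12:371–393.

Tan, Y., Nešić, D., Mareels, I. M. Y., and Astolfi, A. (2009). On global extremum seeking in the presence of local extrema. *Automatica*, 45:245–251.

Teel, A. R. and Popović, D. (2001). Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. In *Proceedings of the American Control Conference*, pages 2394–2399.

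Törn, A. and Žilinskas, A. (1989). *Global Optimization*. Springer.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60:901–915.

Yilmaz, C. T., Diagne, M., and Krstić, M. (2024). Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300.
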